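# Resonance and the Asymptotic Behavior of Orbits of $m$-generalized Hybrid Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every order $m$, we determine which $m$-generalized hybrid inequalities force the bounded orbits of a self-mapping of a closed convex subset of a Hilbert space to behave like linear ones. The only obstruction is an explicit algebraic condition on the coefficients, which we call resonance. Without resonance, all twisted Cesàro means converge weakly, relatively compact orbits are asymptotically almost periodic, and every bounded orbit is weakly asymptotic to a linear image of an orthogonal orbit, outside $O(\sqrt N\log N)$ of the first $N$ times. With resonance, all three statements fail for a $C^1$ mapping of a disc. Resonance never occurs for $m=1$, and for $m=2$ it occurs exactly on a half-line of parameters. For nonresonant inequalities we deduce a weak mean ergodic theorem along the primes. An example of order four shows that exceptional times can occur.

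*2020 Mathematics Subject Classification.* 47H25, 47H09, 47H10.

*Keywords.* 2-generalized hybrid mapping; nonlinear ergodic theorem; twisted Cesàro mean; almost periodicity; Hilbert space.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F(T)$ be the fixed point set of $T:C\to C$. Fix real polynomials $a(s)=\sum_{k=0}^m a_ks^k$ and $b(s)=\sum_{k=0}^m b_ks^k$ with $a(1)=b(1)=1$. The mapping $T$ is *$m$-generalized hybrid of type $(a,b)$* if

$$\sum_{k=0}^m a_k\|T^kx-Ty\|^2\le\sum_{k=0}^m b_k\|T^kx-y\|^2,\qquad\forall x,y\in C.\tag{1}$$

The coefficients may have either sign, and $T$ may be discontinuous. The main special cases are:

- *nonexpansive* mappings, with $a=s$ and $b=1$;
- *nonspreading* mappings, with $a=2s-1$ and $b=s$;
- *generalized hybrid* mappings [10], with $m=1$;
- *2-generalized hybrid* mappings [12], with $a=1-\alpha_1-\alpha_2+\alpha_2s+\alpha_1s^2$ and $b=1-\beta_1-\beta_2+\beta_2s+\beta_1s^2$.

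Baillon [2] proved that the Cesàro means of a bounded nonexpansive orbit converge weakly to a fixed point. Brézis and Browder [4] and Bruck [5] treated other means and weak limit sets. Strong convergence can fail even for firmly nonexpansive mappings [3]. By the work of Edelstein [7] and of Dafermos and Slemrod [6], relatively compact nonexpansive orbits are asymptotically almost periodic.

Baillon's theorem was extended to $m=1$ by Kocourek, Takahashi and Yao [10], and to $m=2$ by Maruyama, Takahashi and Yao [12]. Approximation methods for $m=2$ followed in [1, 9]. Zhao, Liang and Liu [17] placed Cesàro means inside a shrinking projection scheme to solve a split equilibrium problem together with a 2-generalized hybrid fixed point problem.

Cesàro means remove the oscillation of an orbit without describing it. For nonspreading mappings with a fixed point, the iterates themselves converge weakly [11]. For $m\ge2$, we know of no description of the oscillating part. We study it through the twisted means of Wiener and Wintner [16],

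$$M_I(\lambda)=\frac1{|I|}\sum_{n\in I}\lambda^{-n}T^nx,\tag{2}$$

where $\lambda$ lies on the unit circle $\mathbb T$ and $I$ is a finite interval in $\mathbb N=\{0,1,\dots\}$.

**Definition 1.1.** If $a\ne b$, write $b-a=(1-s)^{d_0}c(s)$ with $c(1)\ne0$. Put $d=d_0$ if $c(1)>0$, and put $d=\infty$ if $c(1)<0$ or $a=b$. A point $\lambda\in\mathbb T$ is *resonant* if $a(\lambda)=b(\lambda)=0$ and $a-\lambda b$ vanishes at $\lambda$ to an order greater than $d$. The pair $(a,b)$ is *nonresonant* if it has no resonant point.

We prove that the means (2) converge weakly for all mappings of type $(a,b)$ with a fixed point exactly when $\lambda$ is not resonant (Theorem 3.1). We then describe the bounded orbits for every nonresonant pair (Theorems 3.2 and 3.3). For $m=2$, resonance occurs exactly when

$$\alpha_2=\beta_2=\tfrac12,\qquad\alpha_1+\beta_1=\tfrac12,\qquad\alpha_1>\beta_1.\tag{3}$$

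On this half-line Baillon's theorem holds for $T$ but can fail for $T^2$, even in the plane. This is impossible for generalized hybrid mappings.

## 2. Preliminaries and lemmas

The means (2) belong to the complexification of $H$, whose inner product is linear in the first variable. We write $S$ for the shift of sequences, so that $\pi(S)f_n=\sum_k\pi_kf_{n+k}$ when $\pi(s)=\sum_k\pi_ks^k$. The constant $K$ may change from line to line.

Define

$$\chi(s)=a(s)-sb(s).$$

If $\chi\not\equiv0$, write $\chi=(1-s)^rh(s)$ with $r\ge1$ and $h(1)\neq0$. We call $(a,b)$ *diffusive* if $\chi\not\equiv0$, $r$ is even and $(-1)^{r/2}h(1)>0$. All diffusive pairs lie in the hyperplane $a'(1)-b'(1)=1$.

Throughout this section $T$ has type $(a,b)$ and has a fixed point, which we take as the origin. Put

$$P(x)=\sum_k b_kT^kx,\qquad Q(x)=\sum_k a_kT^kx,$$
$$\gamma(x)=\sum_k(b_k-a_k)\|T^kx\|^2,\qquad\delta(y)=\|y\|^2-\|Ty\|^2.$$

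Expanding the squares shows that (1) is equivalent to

$$\Delta(x,y):=\gamma(x)+\delta(y)+2\langle Q(x),Ty\rangle-2\langle P(x),y\rangle\ge0.\tag{4}$$

Taking $x=0$ or $y=0$ gives $\delta\ge0$ and $\gamma\ge0$. For an orbit $x_n=T^nx$, let $\gamma_n=\gamma(x_n)$ and $\delta_n=\delta(x_n)$. Then $\|x_n\|$ is nonincreasing and $\sum\delta_n<\infty$.

**Lemma 2.1.** *For every integer $\nu$ with $1\le\nu\le d$, we have $\sum_n(n+1)^{\nu-1}\gamma_n<\infty$.*

*Proof.* We may assume $a\ne b$. The sequence $R_n=\|x_n\|^2-\lim_l\|x_l\|^2$ decreases to zero, and $\gamma_n=(1-S)^{d_0}c(S)R_n$. Summing tails $d_0$ times gives

$$c(S)R_n=\sum_{l\ge0}\binom{l+d_0-1}{d_0-1}\gamma_{n+l}\ge0.\tag{5}$$

This proves the claim for $\nu\le d_0$. If $c(1)<0$, then (5) yields

$$0\le c(1)R_n+\Big(\sum_k|c_k|\Big)(R_n-R_{n+m}).$$

Hence $R_n$, and therefore $\gamma_n$, decays geometrically. □

**Lemma 2.2.** *A bounded complex sequence $g$ converges if $\sum_n(n+1)^{\nu-1}|(S-1)^\nu g_n|<\infty$ for some integer $\nu\ge1$.*

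*Proof.* This is clear for $\nu=1$. For $\nu\ge2$, the sequence $f=(S-1)^{\nu-1}g$ converges. Its limit is zero because its partial sums are bounded. Thus $|f_n|\le\sum_{l\ge n}|(S-1)^\nu g_l|$, which gives the hypothesis with $\nu-1$ in place of $\nu$. □

**Lemma 2.3.** *Let $f$ be a bounded complex sequence whose twisted means at each $\lambda\in\mathbb T$ tend to zero as $|I|\to\infty$. Let $\pi$ be a nonzero polynomial. If $n_j\to\infty$ and $\pi(S)f_{n_j+k}\to0$ for every $k\in\mathbb Z$, then $f_{n_j}\to0$.*

*Proof.* Any subsequential pointwise limit of $(f_{n_j+k})_{k\in\mathbb Z}$ is a bounded two-sided solution of $\pi(S)f^*=0$. It is therefore a finite sum $\sum_\mu c_\mu\mu^k$ with $|\mu|=1$. Its twisted means tend to zero, since those of $f$ do so uniformly in the position of $I$. Hence every $c_\mu$ vanishes. □

**Lemma 2.4.** *We have $\sum_{n\le N}\|\chi(S)x_n\|^2=O(\sqrt N)$. If $(a,b)$ is not diffusive, these sums are bounded.*

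*Proof.* Assume $\chi\not\equiv0$. Let $\tilde x_n=x_n$ for $0\le n\le N$, and let $\tilde x_n=0$ for all other integers. Put

$$B(n,l)=\langle a(S)\tilde x_n,\tilde x_{l+1}\rangle-\langle b(S)\tilde x_n,\tilde x_l\rangle.$$

By (4), $B(n,l)\ge-(\gamma_n+\delta_l)/2$ when $0\le n\le N-m$ and $0\le l<N$. The other nonzero entries are uniformly bounded and lie in $2m$ rows and two columns. Thus every summable sequence $\varphi_k\ge0$ on $\mathbb Z$ satisfies $\sum_{n,l}\varphi_{n-l}B(n,l)\ge-K\|\varphi\|_1$.

Let $\mu_N$ be the spectral measure of $\tilde x$ for the shift on $\ell^2(\mathbb Z;H)$. Its mass is $O(N)$, and the last inequality reads

$$-\int_{\mathbb T}\operatorname{Re}\big(\varphi(s)s^{-1}\chi(s)\big)\,d\mu_N\le K\|\varphi\|_1.\tag{6}$$

Let $j=\lceil r/2\rceil$ and $\epsilon=\operatorname{sgn}h(1)$. On $\mathbb T\setminus\{1\}$ we have

$$s^{-j}(1-s)^{2j}=(-1)^j|1-s|^{2j},\qquad\operatorname{Re}\frac1{1-s}=\frac12,\qquad\operatorname{Re}\frac s{1-s}=-\frac12.$$

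So there is an integer $e$ with $\operatorname{Re}(\epsilon s^{e-1}(1-s)^r)=\theta|1-s|^{2j}$, where $\theta=1$ in the diffusive case and $\theta<0$ otherwise. Take

$$\varphi(s)=\epsilon s^eh(1/s)\big(\psi_t(s)-\eta\big),\qquad\psi_t(s)=\sum_{k\in\mathbb Z}t^{|k|}s^k=\frac{1-t^2}{|1-ts|^2}.$$

For $t<1$ close to $1$, we have $t^m\ge1/2$ and $\epsilon\sum_lh_lt^{|k+l|}\ge|h(1)|t^{|k|}/2$ for all $k$. Hence $\varphi$ has nonnegative coefficients whenever

$$0\le\eta\le\eta_0:=\frac{|h(1)|}{4\sum_l|h_l|}.$$

With $g=(1-s)^jh$, inequality (6) becomes

$$-\theta\int|g|^2(\psi_t-\eta)\,d\mu_N\le\frac K{1-t}.$$

If $\theta<0$, fix $t$ and take $\eta=0$. Since $\psi_t$ is bounded away from zero, $\int|g|^2d\mu_N\le K$.

If $\theta=1$, take $\eta=\eta_0$ and use $|1-s|^2\psi_t(s)\le4(1-t)$. This gives

$$\int|g|^2d\mu_N\le K(1-t)N+\frac K{1-t},$$

which is $O(\sqrt N)$ for $t=1-N^{-1/2}$.

Finally, $g$ divides $\chi$, so $\sum_{n<N-m}\|\chi(S)x_n\|^2\le K\int|g|^2d\mu_N$. □

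## 3. The main results

We work under the following assumptions.

(A1) $C$ is a nonempty closed convex subset of a real Hilbert space $H$.

(A2) $T:C\to C$ is $m$-generalized hybrid of type $(a,b)$.

(A3) $F(T)\neq\emptyset$, $x\in C$ and $x_n=T^nx$.

Step (I) below also shows that $F(T)\ne\emptyset$ whenever one orbit is bounded.

**Theorem 3.1.** *Let $\lambda\in\mathbb T$.*

*(a) If $\lambda$ is not resonant and (A1)–(A3) hold, then $M_I(\lambda)$ converges weakly to a vector $v_\lambda$ as $|I|\to\infty$. Moreover, $v_1\in F(T)$, and $v_\lambda=0$ unless $\chi(\lambda)=0$.*

*(b) If $\lambda$ is resonant, there is a $C^1$ self-mapping of a closed disc in $\mathbb C=\mathbb R^2$, of type $(a,b)$ and fixing $0$, with an orbit $x_n=\lambda^n(e^{i\log n}+o(1))$. For this orbit, $M_{[0,N)}(\lambda)$ diverges.*

*Proof.* There are four steps.

**Step (I): The case $\lambda=1$.** This is the usual argument, as in [12, 13]. Suppose $M_{I_j}(1)\rightharpoonup p$ with $|I_j|\to\infty$. Then $p\in C$. Averaging (1) over $x=x_n$, $n\in I_j$, gives $\|p-Ty\|\le\|p-y\|$ for all $y\in C$. Hence $Tp=p$.

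If $p'$ is another such limit, then $\|x_n-p\|$ and $\|x_n-p'\|$ converge. So $\langle x_n,p-p'\rangle$ converges, and $p=p'$.

We now move the origin to $v_1$. For $\lambda\ne1$, this changes $M_I(\lambda)$ by $O(1/|I|)$.

**Step (II): Two recurrences.** Let $\lambda\ne1$, suppose $M_{I_j}(\lambda)\rightharpoonup v$, and put $f_n=\langle x_n,v\rangle$. Since $\Delta\ge0$, the mean of $\lambda^n\Delta(x_n,x_l)$ over $n\in I_j$ is bounded in modulus by the mean of $\Delta(x_n,x_l)$. The latter tends to $\delta_l$, because $v_1=0$. Therefore

$$\big|\overline{a(\lambda)}f_{l+1}-\overline{b(\lambda)}f_l\big|\le\delta_l/2.\tag{7}$$

The same argument in the variable $l$ gives

$$|(a-\lambda b)(S)f_n|\le\gamma_n/2.\tag{8}$$

Taking twisted means over $I_j$ in (8), we obtain $\chi(\lambda)\|v\|^2=0$.

**Step (III): Uniqueness of $v$.** We claim that $\langle M_I(\lambda),v\rangle$ converges as $|I|\to\infty$. We may assume $v\ne0$, so that $a(\lambda)=\lambda b(\lambda)$.

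If $b(\lambda)\ne0$, then $\lambda^{-n}f_n$ converges by (7), and the claim follows.

If $b(\lambda)=0$, then also $a(\lambda)=0$. Since $\lambda$ is not resonant,

$$a-\lambda b=(s-\lambda)^\nu\pi(s),\qquad\pi(\lambda)\ne0,\quad1\le\nu\le d.$$

By (8), the sequence $g_n=\lambda^{-n}\pi(S)f_n$ satisfies $|(S-1)^\nu g_n|\le\gamma_n/2$. It converges by Lemmas 2.1 and 2.2. Its mean over $I$ is $\pi(\lambda)\langle M_I(\lambda),v\rangle+O(1/|I|)$, which proves the claim.

Any two weak cluster points $v,v'$ therefore satisfy $\langle v',v\rangle=\|v\|^2$ and $\langle v,v'\rangle=\|v'\|^2$. Hence $v=v'$, and (a) follows.

**Step (IV): The resonant case.** Now $d<\infty$ and $c(1)>0$. Put

$$\varepsilon=\frac1{d+1},\qquad\Gamma(\sigma)=(1+\sigma^{-\varepsilon})^{1/2}e^{i\log\sigma}.$$

Then $\Gamma^{(k)}(\sigma)=O(\sigma^{-k})$. Let $C$ be the disc of radius $|\Gamma(\sigma_0)|$, with $\sigma_0$ large. Define

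$$Tz=\lambda z\quad(|z|\le1),\qquad T(\zeta\Gamma(\sigma))=\lambda\zeta\Gamma(\sigma+1)\quad(|\zeta|=1,\ \sigma\ge\sigma_0).$$

Assign the parameter $\sigma=\infty$ to points with $|z|\le1$. For $t=\max\{|z|^2-1,0\}$ we have $1/\sigma=t^{d+1}$. Thus $Tz=\lambda z\Phi(t)$, where $\Phi$ is smooth and $\Phi(t)=1+O(t^2)$. So $T$ is $C^1$.

Let $x,y$ have parameters $\sigma,\tau$. Since $c(1)>0$, there is $\kappa>0$ such that

$$\gamma(x)\ge\kappa\sigma^{-d-\varepsilon},\qquad\delta(y)\ge\kappa\tau^{-1-\varepsilon}.$$

By resonance, $s-1$ divides $a(\lambda s)$, and $(s-1)^{d+1}$ divides $(a-\lambda b)(\lambda s)$. Hence

$$|Q(x)|\le K\sigma^{-1},\qquad|Q(x)-\lambda P(x)|\le K\sigma^{-d-1}.$$

Also $|Ty-\lambda y|\le K\tau^{-1}$. These constants are independent of large $\sigma_0$. For the real inner product,

$$\langle Q(x),Ty\rangle-\langle P(x),y\rangle=\langle Q(x),Ty-\lambda y\rangle+\langle Q(x)-\lambda P(x),\lambda y\rangle.$$

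It follows that

$$\Delta(x,y)\ge\kappa\sigma^{-d-\varepsilon}+\kappa\tau^{-1-\varepsilon}-K\sigma^{-d-1}-K(\sigma\tau)^{-1}.$$

Young's inequality gives $K(\sigma\tau)^{-1}\le\kappa\tau^{-1-\varepsilon}+K'\sigma^{-d-2}$. As $\varepsilon<1$, we get $\Delta\ge0$ for large $\sigma_0$. Thus $T$ has type $(a,b)$.

The orbit of $\Gamma(\sigma_0)$ is $x_n=\lambda^n\Gamma(\sigma_0+n)$. Computing in $\mathbb C$,

$$\frac1N\sum_{n<N}\lambda^{-n}x_n=\frac{e^{i\log N}}{1+i}+o(1).$$

This divergent sequence is a fixed linear image of $M_{[0,N)}(\lambda)$, which proves (b). □

**Theorem 3.2.** *Assume (A1)–(A3), and let $(a,b)$ be nonresonant.*

*(a) If $\chi\not\equiv0$, put*

$$y_n=\sum_{\lambda\in\mathbb T,\ \chi(\lambda)=0}\lambda^nv_\lambda.$$

*There is a set $E\subset\mathbb N$ with $|E\cap[0,N]|=O(\sqrt N\log N)$ such that $x_n-y_n\rightharpoonup0$ as $n\to\infty$ outside $E$. If $(a,b)$ is not diffusive, one can take $E=\emptyset$.*

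*(b) If $\chi\equiv0$, there are a closed subspace $Z\subset H$, an orthogonal operator $V$ on $Z$ and a vector $u\in Z$ such that $x_n-v_1-V^nu\rightharpoonup0$.*

The form of (b) is suggested by Foguel's decomposition of linear contractions [8].

*Proof.* Take $v_1$ as the origin.

**Step (I): Proof of (a).** Let

$$\omega_n=\sum_{l\ge0}2^{-|l-n|}\|\chi(S)x_l\|^2.$$

If the pair is not diffusive, Lemma 2.4 gives $\omega_n\to0$, and we set $E=\emptyset$. Otherwise $\sum_{n\le N}\omega_n=O(\sqrt N)$, so $E=\{n:\omega_n>1/\log(n+2)\}$ has the stated size.

In both cases, $\chi(S)x_{n+k}\to0$ as $n\to\infty$ outside $E$, for every $k\in\mathbb Z$. Also $\chi(S)y_n=0$. For $w\in H$, all twisted means of $\langle x_n-y_n,w\rangle$ tend to zero by Theorem 3.1. Lemma 2.3 now gives (a).

**Step (II): Limiting correlations when $\chi\equiv0$.** Here $a=sb$, $d=1$ and $a-\lambda b=(s-\lambda)b$. Any zero of $b$ on $\mathbb T$ would be resonant. Thus $1/b=\sum_{k\in\mathbb Z}\hat b_ks^k$ on $\mathbb T$, with real, absolutely summable coefficients.

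Set $x_n=0$ for $n<0$ and $P_n=b(S)x_n$, so that $x_n=\sum_k\hat b_kP_{n+k}$. Inequality (4) becomes

$$\langle P_{n+1},x_{l+1}\rangle-\langle P_n,x_l\rangle\ge-(\gamma_n+\delta_l)/2,\qquad n,l\ge0.\tag{9}$$

For fixed $k$, the bounded sequence $\langle P_n,x_{n+k}\rangle$ is increasing up to summable errors, so it converges. By dominated convergence, $\rho(k)=\lim_n\langle x_n,x_{n+k}\rangle$ exists.

Let $G$ be a Hilbert space generated by vectors $e_k$, $k\in\mathbb Z$, with $\langle e_k,e_l\rangle=\rho(l-k)$. Let $U$ be the orthogonal operator with $Ue_k=e_{k+1}$.

**Step (III): A uniform limit.** Call $z=(z_k)_{k\in\mathbb Z}$ a *cluster sequence* if $x_{n_j+k}\rightharpoonup z_k$ for all $k$, along some $n_j\to\infty$. By weak lower semicontinuity of the norm, there is a linear contraction $A:G\to H$ with $Ae_k=z_k$.

Put $g_n=U^{-n}A^*P_n$, so that $\langle g_n,e_k\rangle=\langle P_n,z_{n+k}\rangle$. Letting $l=n_j+n+k\to\infty$ in (9) shows that

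$$\langle g_n,e\rangle-\frac12\sum_{l\ge n}\gamma_l$$

is nondecreasing in $n$ for each $e=e_k$. The same holds on the weak closure of $\{e_k\}$, which is weakly compact. In particular, the bounded sequence $g_n$ converges weakly to some $g$.

By Dini's theorem, $\sup_k|\langle g_n-g,e_k\rangle|\to0$. Convolving with $(\hat b_l)$ gives

$$\sup_{k\in\mathbb Z}|\langle x_n,z_k\rangle-\phi_z(k-n)|\to0,\qquad\text{where }\phi_z(k)=\sum_l\hat b_l\langle g,e_{k-l}\rangle.\tag{10}$$

**Step (IV): Construction of $V$ and $u$.** Let $Z$ be the closed span of the weak cluster points of $(x_n)$, and let $\Pi$ be the orthogonal projection onto $Z$. By diagonal extraction, each weak cluster point is the term $z_0$ of a cluster sequence.

For cluster sequences $z,z'$, formula (10) shows that $\langle z'_l,z_k\rangle$ depends only on $k-l$. Hence $z_k\mapsto z_{k+1}$ extends to a single orthogonal operator $V$ on $Z$. Moreover,

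$$\langle V^{-n}\Pi x_n,z_k\rangle=\langle x_n,z_{n+k}\rangle\to\phi_z(k).$$

So $V^{-n}\Pi x_n\rightharpoonup u$, where $\langle u,z_k\rangle=\phi_z(k)$. Using (10) again,

$$\langle x_n-V^nu,z_0\rangle=\langle x_n,z_0\rangle-\phi_z(-n)\to0.$$

Thus $\Pi x_n-V^nu\rightharpoonup0$. Since $x_n-\Pi x_n\rightharpoonup0$, part (b) follows. □

A *linear model* is a sequence $BU^n\xi$, where $U$ is an orthogonal operator on some real Hilbert space and $B$ is a bounded linear operator into $H$. Both approximating sequences in Theorem 3.2 are linear models.

**Theorem 3.3.** *For a pair $(a,b)$, the following are equivalent. Statements (ii)–(iv) are required for all $H,C,T,x$ satisfying (A1)–(A3).*

*(i) The pair is nonresonant.*

*(ii) The means $M_{[0,N)}(\lambda)$ converge weakly for every $\lambda\in\mathbb T$.*

*(iii) Outside a set of times of density zero, $(x_n)$ is weakly asymptotic to a linear model.*

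*(iv) If $\{x_n\}$ is relatively compact, then $\|x_n-y_n\|\to0$ for some almost periodic sequence $(y_n)$.*

*Proof.* Linear models and almost periodic sequences have convergent twisted means. By Theorem 3.1(b), each of (ii)–(iv) therefore implies (i). Theorems 3.1 and 3.2 show that (i) implies (ii) and (iii).

Assume (i), let $\{x_n\}$ be relatively compact, and take $v_1=0$.

If $\chi\not\equiv0$, use $y_n$ from Theorem 3.2. For $\lambda\ne1$, apply (8) and Lemma 2.3 with $\pi=(a-\lambda b)\chi$. This gives $\langle x_n-y_n,v_\lambda\rangle\to0$ along all $n$. Hence $\langle x_n-y_n,y_n\rangle\to0$.

If $\chi\equiv0$, let $u_0$ be the pure point component of $u$ for $V$, and put $y_n=V^nu_0$. The vector $V^n(u-u_0)$ is orthogonal to $y_n$. By Wiener's lemma, it tends weakly to zero outside a set of density zero. Since $\{y_n\}$ is relatively compact, we again have $\langle x_n-y_n,y_n\rangle\to0$.

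In both cases,

$$\|x_n-y_n\|^2=\Big(\lim_l\|x_l\|^2-\|y_n\|^2\Big)+o(1).$$

By compactness, the left side tends to zero along a set of density one. The expression in parentheses is almost periodic, so it vanishes identically. This proves (iv). □

**Corollary 3.4.** *For 2-generalized hybrid mappings, the statements of Theorem 3.3 hold exactly when the parameters do not satisfy (3). In particular, they hold for all generalized hybrid mappings.*

*Proof.* A common nonreal zero of $a$ and $b$ forces $a=b$, so only $-1$ can be resonant. The equalities $a(-1)=b(-1)=0$ mean that $\alpha_2=\beta_2=1/2$. Then $b-a=(\alpha_1-\beta_1)(1-s^2)$. Hence $d=1$ if $\alpha_1>\beta_1$, and $d=\infty$ otherwise. Finally, $a+b$ has a double zero at $-1$ exactly when $\alpha_1+\beta_1=1/2$. □

**Corollary 3.5.** *(a) Let $q\ge1$ be an integer. The means $N^{-1}\sum_{n<N}T^{qn}x$ converge weakly for all data satisfying (A1)–(A3) exactly when no $q$-th root of unity is resonant.*

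*(b) Assume (A1)–(A3), with $(a,b)$ nonresonant. Then the averages of $T^px$ over primes $p\le N$ converge weakly. If the pair is also not diffusive, then $N^{-1}\sum_{n<N}T^{\pi(n)}x$ converges weakly for every nonconstant integer polynomial $\pi$ with $\pi(\mathbb N)\subset\mathbb N$.*

*Proof.* The mean in (a) equals $\sum_{\lambda^q=1}M_{[0,qN)}(\lambda)$, which proves sufficiency. For a resonant $q$-th root of unity, Theorem 3.1(b) gives $x_{qn}=e^{i\log(qn)}+o(1)$, whose means diverge.

For (b), the averages of $\lambda^p$ over primes converge for every $\lambda\in\mathbb T$. This follows from the prime number theorem in progressions for roots of unity, and from Vinogradov's theorem [14] otherwise. The averages of $\lambda^{\pi(n)}$ converge by periodicity or by Weyl's theorem [15]. By the spectral theorem, both kinds of averages converge for linear models. Now apply Theorem 3.2, noting that $\sqrt N\log N=o(N/\log N)$. □

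## 4. Numerical Example and a Counterexample

The first example makes resonance explicit for $m=2$.

**Example 4.1.** Let $\omega=1/25$ and $C=\{z\in\mathbb C:|z|\le1.04\}$. Define

$$Tz=\begin{cases}-z,&|z|\le1,\\[2pt]-\dfrac z{|z|}\Big(2-\dfrac1{|z|}\Big)|z|^{i\omega},&|z|>1.\end{cases}$$

We check that $T$ is $(\frac12,\frac12,0,\frac12)$-generalized hybrid.

Put $\Gamma(\sigma)=(1+1/\sigma)\sigma^{i\omega}$. For $\sigma\ge25$ and $|\zeta|=1$, we have $T(\zeta\Gamma(\sigma))=-\zeta\Gamma(\sigma+1)$, $|\Gamma'|\le3\omega/\sigma$ and $|\Gamma''|\le5\omega/\sigma^2$. With $t=(|x|-1)_+$ and $t'=(|y|-1)_+$, it follows that

$$\begin{aligned}\Delta(x,y)&=\gamma(x)+\delta(y)-\langle x+2Tx+T^2x,y\rangle+\langle Tx+T^2x,y+Ty\rangle\\&\ge\tfrac12t^2+t'^2-10\omega t^2-9\omega^2tt'\ge0.\end{aligned}$$

The orbit of $\Gamma(100)$ is $x_n=(-1)^n\Gamma(100+n)$. Its Cesàro means tend to the fixed point $0$, while its even terms keep turning. Table 1 lists values of this closed formula.

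*Table 1: Even iterates in Example 4.1.*

| $n+100$ | $\operatorname{Re}x_n$ | $\operatorname{Im}x_n$ |
|---|---|---|
| $10^2$ | 0.993 | 0.185 |
| $10^{10}$ | 0.605 | 0.796 |
| $10^{20}$ | −0.268 | 0.963 |
| $10^{30}$ | −0.929 | 0.370 |
| $10^{40}$ | −0.856 | −0.516 |
| $10^{50}$ | −0.107 | −0.994 |
| $10^{60}$ | 0.727 | −0.687 |

The second example shows that the set $E$ in Theorem 3.2(a) cannot always be omitted.

**Example 4.2.** Fix a small $\eta>0$, and put

$$q(s)=\tfrac14(1+s)\big(1-\eta+(1+\eta)s\big),\qquad a=s(2s-1)q,\qquad b=s^2q.$$

The only common zero of $a,b$ on $\mathbb T$ is $-1$, and it is a simple zero of $a+b$. So this pair of order four is nonresonant.

Let $\mathcal W$ be the orthogonal sum of copies $\mathcal W_0,\mathcal W_1,\dots$ of $\ell^2(\mathbb Z)$. Let $W$ be the right shift in each copy, and put $L=(I+W)/2$. The operator $L$ is normal and preserves nonnegative vectors. Also $L^n\to0$ strongly, and

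$$\|w\|^2-\|Lw\|^2=\|w-Ww\|^2/4>0\qquad(w\ne0).$$

Let $H=\mathcal W\oplus\ell^2$, and let $\xi\in\mathcal W_0$ be the unit mass at $0$.

*The orbit.* We construct unit vectors $x_n=(w_n,z_n)$ in stages $j=1,2,\dots$. Each stage slowly builds an alternating oscillation and then uses part of it to produce a pulse in the direction $\xi$.

During stage $j$, only the $j$-th coordinate of $z_n$ may be nonzero. It equals $(-1)^nA_n$, where $0\le A_n\le\eta$. Also

$$w_{n+1}=Lw_n+\tau_n\xi+t_ne_{j+1},\qquad\tau_n,t_n\ge0.$$

Each $e_j\in\mathcal W_j$ is the normalized indicator of a long interval, and $x_0=(e_1,0)$.

Fix $\varepsilon<\eta^3$, sufficiently small in terms of $\eta$. Suppose stage $j$ starts at time $N$ with $A_N=0$. Suppose also that the component $u$ of $w_N$ in $\mathcal W_j$ satisfies $\|u\|^2\ge3/4$ and $\|u-Wu\|^2\le4\varepsilon$. This holds for $j=1$ by the choice of $e_1$. The numbers

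$$D_n=\|L^{n-N}(u-Wu)\|^2/4\qquad(n\ge N)$$

are positive, nonincreasing and at most $\varepsilon$, with sum $\|u\|^2$. They are log-convex because $L$ is normal. Prescribe $\rho_n=A_n-A_{n+1}$ in four phases.

1. Keep $\rho_n=0$ until the $D_n$ add up to at least $1/4$, and for four more steps. From then on $D_{n+1}\ge(1-\eta)D_n$. Otherwise, log-convexity would bound the sum so far by $\varepsilon/\eta<1/4$.
2. Take $\rho_n=-D_n$ until $A$ reaches $\eta$, shortening the last step. Let $n'$ be the time reached.
3. Let $R$ be the least integer with $\eta^3(1-2\eta)^R\le D_{n'}$, and put $p_n=\eta^3(1-2\eta)^{|n-n'-R|}$. Take $\rho_n=\max\{D_n,p_n\}$ until $A$ reaches $0$, again shortening the last step. Set $\tau_{n'+R}=\eta^5$, and set $\tau_n=0$ at all other times of the stage.
4. Keep $\rho_n=0$ for at least $j+4$ steps, and until the components in $\mathcal W_0,\dots,\mathcal W_j$ have total squared norm at most $1/4$.

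The first three phases terminate, since they use at most $1/4+2\eta+O(\varepsilon)$ of $\sum D_n$. The fourth terminates because $L^n\to0$ strongly.

Call a step of phase 3 *fast* if $p_n>D_n$. Since $1-2\eta\le(1-\eta)^2$, all fast steps lie strictly between $n'$ and $n'+4R$. As $R=O(\eta^{-1}\log(1/D_{n'}))$,

$$\sum_{n=n'}^{n'+4R}\max\{D_n,p_n\}\le\eta^2+(4R+1)D_{n'}\le\eta/2.$$

Thus $A\ge\eta/2$ throughout these steps. Now put

$$r_n:=1-\|Lw_n+\tau_n\xi\|^2-A_{n+1}^2\ge D_n+A_n^2-A_{n+1}^2-3\tau_n.$$

At fast steps $r_n\ge\eta\rho_n/2$. At all other steps $r_n\ge D_n/2\ge|\rho_n|/2$. We can therefore choose $t_n\ge0$ with $\|x_{n+1}\|=1$, and then $r_n/2\le t_n\le1$. In phase 1 we have $r_n\ge D_n$, so those $t_n$ add up to at least $1/8$.

The length $\ell$ of the stage does not depend on $e_{j+1}$. Choose $e_{j+1}$ so that

$$\ell\|e_{j+1}-We_{j+1}\|\le2\sqrt\varepsilon,\qquad\langle WL^ke_{j+1},e_{j+1}\rangle\ge4/5\quad(0\le k\le\ell).$$

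Then the hypotheses for the next stage hold, and

$$\langle Ww_n,e_{j+1}\rangle\ge1/10\quad\text{throughout phases 2 and 3}.\tag{11}$$

Moreover, with an absolute constant $K$,

$$\|q(S)z_n\|=\tfrac14|(1-\eta)\rho_n-(1+\eta)\rho_{n+1}|\le K(r_n+r_{n+1}).\tag{12}$$

This is immediate if neither step is fast. If one is fast, it follows from $1-2\eta\le\rho_{n+1}/\rho_n\le(1-2\eta)^{-1}$.

*The mapping.* For $y=(w,z)$, write $w(y)=w$ and $h_j(y)=\langle Ww,e_{j+1}\rangle$. Let

$$C=\{y=(w,z):\ \|y\|\le1,\ w\ge0,\ |z^{(j)}|\le10\eta h_j(y)\ \text{for all }j\}.$$

This set is closed and convex, and it contains the orbit by (11). The points $x_n$ are distinct, since their components in $\mathcal W_1$ are $L^ne_1$.

Define $Tx_n=x_{n+1}$, and let $T(w,z)=(Lw,0)$ at all other points of $C$. Then $T(C)\subset C$, $T0=0$ and $\delta\ge0$. Since $b-a=s(1-s)q$, also $\gamma\ge0$. For each $y\in C$, the $j$-th coordinates of the $\ell^2$-components of both $y$ and $Ty$ have modulus at most $10\eta h_j(y)$.

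Write $w(Ty)=Lw(y)+g(y)$, where $g(y)\ge0$. For $x',y\in C$,

$$\begin{aligned}&2\langle2w(Tx')-w(x'),w(Ty)\rangle-2\langle w(Tx'),w(y)\rangle\\&\quad=\langle Ww(x')+2g(x'),Ww(y)+2g(y)\rangle-\langle w(x'),w(y)\rangle\\&\quad\ge2\langle g(x'),Ww(y)\rangle.\end{aligned}$$

Hence the $\mathcal W$-components contribute at least $2\sum_{k=0}^2q_k\langle g(T^{k+1}x),Ww(y)\rangle\ge0$ to the inner products in (4).

If $x$ is not on the orbit, its later iterates have norm less than $1$ and zero $\ell^2$-component. Since $a_0=b_0=0$, inequality (4) follows.

If $x=x_n$ and the $\ell^2$-components contribute to these inner products, then steps $n+1,n+2,n+3$ lie in one stage $j$. Put $\Sigma=r_{n+1}+r_{n+2}+r_{n+3}$. By (12), that contribution has modulus at most $K\eta h_j(y)\Sigma$. The $\mathcal W$-contribution is at least $h_j(y)\Sigma/5$, because each $q_k\ge1/5$. For small $\eta$, (4) follows again. Thus $T$ has type $(a,b)$.

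*The exceptional times.* The nonnegative sequence $f_n=\langle x_n,\xi\rangle$ satisfies $f_{n+1}=f_n/2+\tau_n$. There is one pulse per stage, and the stage lengths tend to infinity. So the Cesàro means of $f_n$ tend to zero, and $\langle v_\lambda,\xi\rangle=0$ for every $\lambda$. However, $f_n\ge\eta^5$ infinitely often. Therefore $x_n-y_n$ does not tend weakly to zero along all $n$.

We have not determined which diffusive pairs require an exceptional set, or whether the bound $O(\sqrt N\log N)$ can be improved.
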